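# Independent Bellman Completeness Forces a Lookup Table in Zero-Sum Stochastic Games, and Learning Does Not Need It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for independent $Q$-learning with function approximation assume that each player's function class can represent its payoff against every policy induced by the opponent's class. We prove that this assumption rules out generalization across states at which the players interact. Take any symmetric convex classes whose Bellman error and softmax temperature are below constants that depend neither on the dimension nor on the number of states. If the policies tell $m$ interactive states apart in pairs, then the metric entropy of the class is at least $m$, as for a lookup table. For linear features and two actions we find the exact error threshold.

We then remove the assumption. We give payoff-based, symmetric, single-trajectory dynamics in which each player's class needs to contain only its own regularized equilibrium policies. Under mixing and coverage, the last iterate is an $\epsilon$-Nash equilibrium after $\tilde{\mathcal O}(\epsilon^{-4}\log N)$ samples for classes of size $N$. The exponent is optimal under this assumption. The result covers linear Markov games, including a family for which complete classes must have exponentially large entropy.

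## 1. Introduction

An independent learner observes the state and its own payoff, but not the action of its opponent. It therefore estimates a local $q$-function, in which the opponent's policy has been averaged out. When the state space is large, this function must be approximated.

Chen, Zhang, Mazumdar, Ozdaglar and Wierman [1] proved that a two-timescale form of independent $Q$-learning with linear features has last-iterate convergence in zero-sum stochastic games. They assume *independent Bellman completeness*: whichever softmax policy the opponent draws from its class, the resulting local backup lies in the player's own class. Assumptions of this form support much of the theory of independent function approximation [2–6].

The assumption is circular in a way that its single-agent counterpart is not. Enlarging the class of player 1 gives player 1 new policies. Player 2 must then represent its payoffs against them, which gives player 2 new policies, and so on. This raises two questions.

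> *Can this regress stop before the classes become lookup tables? If it cannot, can independent learners still reach equilibrium in a large game?*

We answer the first question negatively and the second positively.

### 1.1 Main Contributions

**The Collapse of Complete Classes.** Theorem 1 is our main result. It shows that an approximately complete class that separates interactive states in pairs can mark every subset of those states. It applies to all symmetric convex classes, including linear spaces, kernel balls and norm-bounded infinite-width networks, and it tolerates a constant Bellman error. Theorem 2 gives two further statements for linear classes. One is a sharp threshold for two actions. The other needs no nondegeneracy of the payoffs.

**Learning without Completeness.** Theorem 3 gives a last-iterate bound for general policy classes, assuming only that they approximate regularized stage equilibria. The bound has no explicit dependence on the number of states. To our knowledge, it is the first last-iterate guarantee for payoff-based independent learning that covers linear Markov games. Corollary 3 separates the two assumptions exponentially.

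**Logic Gates from Smoothed Best Responses.** We prove Theorem 1 by showing that averaging and smoothed best responses implement AND and OR gates at all states at once. The Bellman error acts as adversarial noise in each gate. The zero-sum structure provides a step that removes this noise, so circuits of any depth can be evaluated inside the class.

### 1.2 Related Work

**Independent Function Approximation.** The linear model was introduced by Cui, Zhang and Du [2] and by Wang, Liu, Bai and Jin [3], and developed in [4–6]. The closest earlier result is [3, Appendix D], which shows that completeness against *all* opponent policies makes a game essentially tabular. To avoid that conclusion, [3] restricts the opponent to linear argmax policies and [5] restricts it to softmax-type policies. We show that restricting to linear argmax or softmax policies does not prevent a collapse. We also show that, for softmax policies, neither a small constant error nor an infinite-dimensional class prevents it. In [2] the policy class is defined implicitly by the algorithm, and our results apply when it contains the policies we use. Viano et al. [7] require linearity only against an equilibrium expert, in imitation learning.

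**Last-Iterate Convergence.** For tabular games with payoff feedback, rates were proved by Cai et al. [8]. They were improved to $\tilde{\mathcal O}(\epsilon^{-4})$ by Fiegel et al. [9] for matrix games and by Zhang [10] for stochastic games, using the log-barrier regularizer that we also use. With linear features, [1] obtains $\tilde{\mathcal O}(\epsilon^{-11})$ under completeness. The algorithms for linear and low-rank Markov games in [11, 12] observe joint actions.

**Borrowed Ideas.** Restoring a signal after every noisy gate goes back to von Neumann [13]. The regress is similar in spirit to Nachbar's conflict between prediction and optimization [14]. Our weight update combines Cross's reinforcement rule [15] with the Soft-Bayes update [16]. Our outer loop follows non-stationary policy iteration [17, 18].

**Outline.** Section 2 sets up the problem, and Section 3 states the collapse theorems. Sections 4 and 5 present the dynamics and their guarantee. Section 6 proves Theorem 1. The remaining proofs are in the appendices.

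## 2. Problem Formulation

A two-player zero-sum stochastic game has a finite state space $\mathcal S$, finite action sets $\mathcal A^1,\mathcal A^2$, a transition kernel $p$, and a discount factor $\gamma\in[0,1)$. The expected payoffs of player $i$ at state $s$ form a matrix $R_i(s)\in[-1,1]^{\mathcal A^i\times\mathcal A^{-i}}$, with $R_2(s)=-R_1(s)^\top$. Realized payoffs may be random, but they lie in $[-1,1]$ and sum to zero. We label the players so that $2\le|\mathcal A^1|\le|\mathcal A^2|=A_{\max}$.

A policy maps states to distributions over actions. Let $U^i(\pi^i,\pi^{-i})$ be the expected discounted payoff of player $i$ from an initial distribution $\rho_o$. The Nash gap is
$$\mathrm{NG}(\pi)=\sum_{i=1,2}\Big\{\max_{\hat\pi^i}U^i(\hat\pi^i,\pi^{-i})-U^i(\pi^i,\pi^{-i})\Big\}.$$

**Notation.** We write $V=1/(1-\gamma)$ and $\mathrm{sp}(x)=\max_ax_a-\min_ax_a$. The softmax is $\sigma_\tau(x)_a\propto e^{x_a/\tau}$. For $q:\mathcal S\times\mathcal A^i\to\mathbb R$, the vector at state $s$ is $q(s)$, and $\sigma_\tau(q)$ is the policy $s\mapsto\sigma_\tau(q(s))$. We often use that
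$$|\langle u,x\rangle|\le\tfrac12\|u\|_1\,\mathrm{sp}(x)\quad\text{whenever }\textstyle\sum_au_a=0.\tag{1}$$
The symbol $\lesssim$ hides absolute constants.

## 3. The Collapse of Independent Bellman Completeness

Player $i$ has a nonempty closed class $\mathcal Q^i$ of functions on $\mathcal S\times\mathcal A^i$. The class is *symmetric* if $\mathcal Q^i=-\mathcal Q^i$. It is *linear* if $\mathcal Q^i=\{\phi^i(\cdot,\cdot)^\top\theta:\theta\in\mathbb R^{d_i}\}$, where the features span $\mathbb R^{d_i}$. Define
$$\mathcal E=\max_{i=1,2}\ \sup_{q\in\mathcal Q^{-i}}\ \min_{q'\in\mathcal Q^i}\ \max_{s}\big\|q'(s)-R_i(s)\,\sigma_\tau(q(s))\big\|_\infty .$$
This involves only the backup of the zero function. Hence $\mathcal E$ is at most the inherent Bellman error of [1], which is assumed there to be zero. For linear classes, $\mathcal E$ does not depend on $\tau$.

Some interaction is needed for a collapse, because a linear MDP with a dummy opponent is complete.

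**Definition 1.** For $\kappa\in(0,2]$, a state $s$ is *$\kappa$-interactive* if $\mathrm{sp}(R_1(s)^\top u)\ge\kappa\|u\|_1$ for every $u$ with $\sum_au_a=0$.

In words, any change in the mixed action of player 1 changes the incentives of player 2. A generic payoff matrix is $\kappa$-interactive for some $\kappa>0$. Matching pennies has $\kappa=2$, and rock–paper–scissors has $\kappa=3/2$. Throughout, let
$$\xi=\frac{\kappa}{1024\log A_{\max}}.$$

**Definition 2.** A set $U$ of at least two states is *separated* if, for every ordered pair of distinct $s,s'\in U$, there are policies $\pi,\pi'\in\sigma_\tau(\mathcal Q^1)$ with
$$\|\pi(s)-\pi'(s)\|_1\ge1/8\qquad\text{and}\qquad\|\pi(s')-\pi'(s')\|_1\le\xi^3 .$$

Thus player 1 can change its behavior at $s$ while leaving it almost unchanged at $s'$. This is a weak requirement. Affine functions with $n+1$ parameters already separate all $2^n$ points of $\{\pm1\}^n$.

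**Theorem 1.** *Let $\mathcal Q^1,\mathcal Q^2$ be symmetric and convex, and suppose that $\tau\le\xi$ and $\mathcal E\le\xi^4/4$. Let $U$ be a separated set of $\kappa$-interactive states. Then for every $E\subseteq U$ there is $q_E\in\mathcal Q^1$ with $\|q_E\|_\infty\le2$ and*
$$\mathrm{sp}(q_E(s))\ge\kappa/4\ \ \text{for }s\in E,\qquad \mathrm{sp}(q_E(s))\le\xi^4\ \ \text{for }s\in U\setminus E.$$
*In particular, $\mathcal Q^1$ contains $2^{|U|}$ functions bounded by $2$ whose pairwise sup-norm distances are at least $\kappa/10$.*

A complete class therefore pays at least one bit of metric entropy for each state in any separated set of interactive states. The constants are not optimized, but they depend only on $\kappa$ and $A_{\max}$. The condition on $\tau$ is the relevant regime, since the bound of [1] has a bias proportional to $\tau$.

For a linear class, the policy at $s$ depends on $\theta$ only through its projection onto
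$$W_s=\mathrm{span}\{\phi^1(s,a)-\phi^1(s,a'):a,a'\in\mathcal A^1\}.$$
States with the same $W_s$ therefore read the same row of a table, and a row holds fewer than $A_{\max}$ numbers.

**Corollary 1.** *If both classes are linear and $\mathcal E\le\xi^4/4$, then the $\kappa$-interactive states have at most $A_{\max}d_1\log_2(1+40/\kappa)$ distinct nonzero subspaces $W_s$.*

The next theorem gives an exact threshold for two actions. It also treats payoff matrices of arbitrary rank.

**Theorem 2.** *Let both classes be linear, and fix $i\in\{1,2\}$.*

1. *Suppose that $\mathcal A^1=\mathcal A^2=\{\pm1\}$ and $\mathcal E<\kappa/6$. Consider the nonzero vectors $\phi^i(s,1)-\phi^i(s,-1)$ at $\kappa$-interactive states. The distinct lines that they span are linearly independent. This can fail when $\mathcal E=\kappa/6$.*
2. *Let the action sets be arbitrary, with distinct actions having distinct features at each state, and let $P_s=\mathrm{conv}\{\phi^{-i}(s,b):b\in\mathcal A^{-i}\}$. There is a set of at most $d_i$ anchor states with the following property. Suppose that $\phi^{-i}(s,b)$ and $\phi^{-i}(s,b')$ are the endpoints of an edge of $P_s$, and that*
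$$\|R_i(s,\cdot,b)-R_i(s,\cdot,b')\|_\infty>2(d_i+1)\mathcal E.$$
*Then this edge is parallel to an edge of $P_{s'}$ for some anchor $s'$.*

Part (1) says that, after a change of basis, the policy at each interactive state reads at most one coordinate of $\theta$. So if every stage game is matching pennies, every linear architecture whose policies are not a lookup table has Bellman error at least $1/3$, whatever its dimension.

Part (2) says that every payoff-relevant decision boundary of the opponent already occurs at one of $d_i$ states. Its proof uses only greedy policies and does not use the zero-sum property. It therefore also applies to two-player games under the argmax completeness of [3].

**Remark 1.** Completeness cannot simply be dropped from the analysis of two-timescale $Q$-learning. Take $\gamma=0$, two equally likely states, actions $\pm1$, and $R_1(s,a,b)=c_sab$ with $c=(1,-1)$. Let $\phi^i(s,a)=a\psi^i_s$, where $\psi^1=(1,\frac12)$ and $\psi^2=(\frac12,1)$. The equilibrium is uniform play, and its local $q$-functions are represented exactly by $\theta=0$.

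With the fast iterate at its least-squares value, the mean dynamics of the slow iterate are
$$\dot\theta^i=g(\theta^{-i})-\theta^i,\qquad g(\theta)=\tfrac45\tanh\tfrac{\theta}{2\tau}-\tfrac25\tanh\tfrac\theta\tau .$$
As $\tau\to0$, we have $g\to2/5$ and $g'\to0$ uniformly on $[1/5,1]$. So for small $\tau$ there is an attracting rest point near $(2/5,2/5)$. Its Nash gap tends to $2$, the largest possible value.

## 4. The Learning Dynamics

To stop the regress, we ask a player to represent only equilibrium behavior, and not its responses to the opponent's intermediate policies.

For $\|v\|_\infty\le V$, define the stage game
$$X_v(s)_{ab}=R_1(s,a,b)+\gamma\sum_{s'}p(s'|s,a,b)v(s'),$$
whose entries lie in $[-V,V]$. From now on, $\tau\le1/A_{\max}$ is the weight of a log-barrier. The *regularized equilibrium* $(\pi_v^1(s),\pi_v^2(s))$ is the unique saddle point of
$$x^\top X_v(s)y+\tau\sum_a\log x_a-\tau\sum_b\log y_b .$$
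All of its probabilities are at least $\tau/(3V)$ (Lemma 5). Player $i$ has a finite class $\Pi^i$ of policies that satisfy the same lower bound. It need not know $\Pi^{-i}$.

> **Algorithm 1 (player $i$, with the superscript $i$ omitted).**
>
> **Input:** $T,K,H,\tau,\beta,B$. Let $\pi_t$ be the uniform policy for $t\le0$.
>
> **For** $t=1,\dots,T$:
>
> 1. Let $w_0$ be uniform on $\Pi$, and let $c_0(f)=0$ for all $f\in\Pi$. Write $\pi_{t,k}=\sum_fw_k(f)f$.
> 2. **For** $k=0,\dots,K-1$:
>    - (a) At the current state $S_k$, play $A_k\sim\pi_{t,k}(S_k)$. Then play $\pi_{t-1},\dots,\pi_{t-H}$ for one step each, arriving at $S_{k+1}$.
>    - (b) Let $G_k$ be the discounted sum of these $H+1$ payoffs, and set $Y_k=G_k+V+\tau/\pi_{t,k}(A_k|S_k)$.
>    - (c) Set $\tilde w_k(f)=(1-\beta Y_k)\,w_k(f)+\beta Y_k\,w_k(f)\,f(A_k|S_k)/\pi_{t,k}(A_k|S_k)$.
>    - (d) Set $c_{k+1}(f)=c_k(f)+\|f(S_k)-\pi_{t,k}(S_k)\|_1^2$.
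>    - (e) Let $w_{k+1}$ be $\tilde w_k$ conditioned on $\{f:c_{k+1}(f)\le B\}$. If this set has no mass, let $w_{k+1}=\tilde w_k$.
> 3. Set $\pi_t=\pi_{t,K}$.

**Algorithm Details.** Step (c) moves the weights toward the posterior of $f$ given the player's own action, by an amount that increases with the return. Steps (d) and (e) discard policies that have stayed far from actual play. This turns a bound on the cumulative error into a bound on the current iterate.

The past policies in step (a) take the place of a target network. The two players' returns sum to zero, so the stage game is exactly zero-sum even when their classes differ. As in [1], the players use the same parameters and follow a single trajectory. They share no randomness and never observe each other's actions.

## 5. Last-Iterate Finite-Sample Analysis

**Assumption 1 (Mixing and coverage).** There are a distribution $\mu$ on $\mathcal S$, a constant $C\ge1$ and an integer $z\ge1$ such that, under every sequence of joint policies:

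1. from any state, the law of the state $z$ steps later is at least $\mu/C$;
2. from $\rho_o$, the law of the state at every time is at most $C\mu$.

Let $\mathcal V$ be the set of value functions of player 1 for finite sequences of joint policies.

**Assumption 2 (Equilibrium realizability).** There is $\zeta\in[0,2]$ such that, for each $i$ and $v\in\mathcal V$, some $f\in\Pi^i$ satisfies $\max_s\|f(s)-\pi_v^i(s)\|_1\le\zeta$.

For each continuation value, this asks for one policy per player. It remains true when either class is enlarged, which is not the case for completeness.

**Condition 1.** Let $N=\max_i|\Pi^i|$ and $\ell=\log(3NT/\delta)$, where $\delta\in(0,1)$. We take $H\ge z$, $K\ge4$,
$$\beta=\frac{\tau}{200V^2},\qquad B=\frac{2400V^2\ell}{\tau^2}+\frac{72KV\zeta}{\tau}.$$

**Theorem 3.** *Suppose that Assumptions 1 and 2 and Condition 1 hold, and that both players follow Algorithm 1. With probability at least $1-\delta$, for all $1\le t\le T$ and $K/2\le k\le K$,*
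$$\mathrm{NG}(\pi_{t,k})\lesssim\underbrace{V^2(\gamma^t+\gamma^H)}_{\mathcal E_1}+\underbrace{V^2A_{\max}\tau}_{\mathcal E_2}+\underbrace{\frac{CV^4}{\tau}\sqrt{\frac\ell K}}_{\mathcal E_3}+\underbrace{CV^{7/2}\sqrt{\frac\zeta\tau}}_{\mathcal E_4}.$$
*Consequently, let $\epsilon\in(0,1)$, $\tau=c\epsilon/(A_{\max}V^2)$ and $\zeta\le c\epsilon^2\tau/(C^2V^7)$, for a small absolute constant $c$. Then $\mathrm{NG}(\pi_{T,K})\le\epsilon$ is achieved with*
$$\tilde{\mathcal O}\big(C^2A_{\max}^2V^{13}(V+z)\,\epsilon^{-4}\log N\big)\ \text{ samples.}$$

The term $\mathcal E_1$ comes from the outer loop, which approximates minimax value iteration. The term $\mathcal E_2$ is the regularization bias, $\mathcal E_3$ is the statistical error, and $\mathcal E_4$ is the approximation error. The dependence of $\mathcal E_3$ on $\tau$ and $K$ cannot be improved.

**Proposition 1.** *Let $\epsilon\le1/16$ and $\tau\le1/24$. Suppose that a learner, possibly centralized, outputs an $\epsilon$-Nash equilibrium with probability $3/4$ in every game that satisfies Assumptions 1 and 2 with $\gamma=\zeta=0$, $C=z=1$ and $N=A_{\max}=2$. Then it needs $\Omega(\tau^{-2}\epsilon^{-2})$ samples, which is $\Omega(\epsilon^{-4})$ when $\tau=\Theta(\epsilon)$.*

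In a *linear Markov game* [11], $R_1(s,a,b)$ and $p(s'|s,a,b)$ are linear in a known joint feature vector $\phi(s,a,b)\in\mathbb R^d$.

**Corollary 2.** *In a linear Markov game, for any $\zeta\in(0,2]$, each player can construct from $\phi$ a class that satisfies Assumption 2 with $\log N\le d\log(1+4V/(\zeta\tau))$. If $\phi$ is known only to lie in a finite set $\Phi$, the bound increases by $\log|\Phi|$.*

To compare the two assumptions, let $\mathcal S=\{\pm1\}^n$, let the actions be $\pm1$, and let $\rho_o$ and all transitions be uniform. For an unknown $\omega\in\mathbb R^{n+1}$ with $\|\omega\|_1\le1$, set
$$R_1(s,a,b)=\tfrac12ab+\tfrac12a\Big(\omega_0+\sum_{j=1}^n\omega_js_j\Big).\tag{2}$$
Every state is $1$-interactive.

**Corollary 3.** *Take $\kappa=1$. Suppose that symmetric convex classes, with softmax temperature at most $\xi$, satisfy $\mathcal E\le\xi^4/4$ for every game in (2). Then $\mathcal Q^1$ contains $2^{2^n}$ functions at pairwise distance at least $1/10$, and it has dimension $\Omega(2^n)$ if it is linear. In contrast, for fixed $\gamma$, Algorithm 1 finds an $\epsilon$-Nash equilibrium of every game in (2) with $\tilde{\mathcal O}(n\epsilon^{-4})$ samples.*

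## 6. Construction of the Logic Gates

This section proves Theorem 1 and works under its hypotheses. Here $\tau$ is again the softmax temperature. Note that $\xi\log A_{\max}=\kappa/1024$ and $\xi\le\kappa/700<1$.

We use two closure properties.

- **(C1)** If $q\in\mathcal Q^i$, then $\sigma_\xi(q)=\sigma_\tau(\tau q/\xi)\in\sigma_\tau(\mathcal Q^i)$. This holds because $\mathcal Q^i$ is convex and contains $0$.
- **(C2)** Let $u=\sum_jc_j\sigma_\tau(q_j)$ with $q_j\in\mathcal Q^{-i}$ and $\sum_j|c_j|\le1$. Then $R_iu$ is within $\mathcal E$ of an element of $\mathcal Q^i$. To see this, take the same combination of the approximants.

A *signal* is a function $u=\sum_jc_j\sigma_\tau(q_j)$ with $q_j\in\mathcal Q^1$, $\sum_jc_j=0$ and $\sum_j|c_j|\le1$. We encode a bit at each state by magnitude.

- A signal $u$ is *on* at $s$ if $\|u(s)\|_1\ge1/16$. It is *off* if $\|u(s)\|_1\le\xi^3/2$.
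- A function $q\in\mathcal Q^1$ is *high* at $s$ if $\mathrm{sp}(q(s))\ge\kappa/4$. It is *low* if $\mathrm{sp}(q(s))\le\xi^4$.

Since directions are ignored, one gate can serve all states even though their payoff matrices differ.

### 6.1 Restoring a Signal

A smoothed best response amplifies noise as well as signal. We cancel its linear part by using
$$\Gamma(x)=\tfrac16\big[2\sigma_\xi(x/2)-2\sigma_\xi(-x/2)-\sigma_\xi(x)+\sigma_\xi(-x)\big].$$

**Lemma 1.** *For vectors $x,x'$ of length at most $A_{\max}$:*

1. $\max_ax_a-\xi\log A_{\max}\le\langle x,\sigma_\xi(x)\rangle\le\max_ax_a$;
2. $\|\sigma_\xi(x)-\sigma_\xi(x')\|_1\le\mathrm{sp}(x-x')/(2\xi)$;
3. $\|\Gamma(x)\|_1\le\min\{1,\mathrm{sp}(x)^2/(24\xi^2)\}$ *and* $6\langle x,\Gamma(x)\rangle\ge\mathrm{sp}(x)-8\xi\log A_{\max}$.

*Proof.* Part (1) holds because $\sigma_\xi(x)$ maximizes $\langle x,\cdot\rangle$ plus $\xi$ times the entropy.

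Let $\varphi(r)=\sigma_\xi(x'+ry)$. Let $m$ and $\varsigma^2\le\mathrm{sp}(y)^2/4$ be the mean and variance of $y_a$ under $\varphi(r)$. Then
$$\varphi'_a=\varphi_a(y_a-m)/\xi,\qquad\varphi''_a=\varphi_a\big((y_a-m)^2-\varsigma^2\big)/\xi^2 .$$
Hence $\|\varphi'\|_1\le\mathrm{sp}(y)/(2\xi)$, which gives (2), and $\|\varphi''\|_1\le\mathrm{sp}(y)^2/(2\xi^2)$. The latter gives
$$\|2\sigma_\xi(x/2)-\sigma_\xi(x)-\sigma_\xi(0)\|_1\le\mathrm{sp}(x)^2/(8\xi^2).$$
The vector $6\Gamma(x)$ is the difference of this expression at $x$ and at $-x$. Also, the coefficients of $\Gamma$ have absolute sum $1$. This proves the first claim of (3). Finally, by (1),
$$6\langle x,\Gamma(x)\rangle\ge2\big(\mathrm{sp}(x)-4\xi\log A_{\max}\big)-\mathrm{sp}(x).\qquad\square$$

**Lemma 2 (Restoration).** *For every signal $u$ there is $q\in\mathcal Q^1$ with $\|q\|_\infty\le2$ that is high at each $s\in U$ where $u$ is on, and low at each $s\in U$ where $u$ is off.*

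*Proof.* By (C2) and symmetry, some $h\in\mathcal Q^2$ is within $\mathcal E$ of $R_1^\top u=-R_2u$. By (C1) and (C2), some $q\in\mathcal Q^1$ is within $\mathcal E$ of $R_1\Gamma(h)$. Then $\|q\|_\infty\le1+\mathcal E\le2$. Fix $s\in U$ and drop it from the notation.

Suppose that $u$ is on. Interactivity gives $\mathrm{sp}(h)\ge\kappa\|u\|_1-2\mathcal E$. By (1) and Lemma 1(3),
$$\tfrac12\|u\|_1\,\mathrm{sp}(R_1\Gamma(h))\ \ge\ \langle R_1^\top u,\Gamma(h)\rangle\ \ge\ \langle h,\Gamma(h)\rangle-\mathcal E\ \ge\ \tfrac16\big(\kappa\|u\|_1-8\mathcal E-8\xi\log A_{\max}\big).$$
Since $\|u\|_1\ge1/16$ and $\mathcal E\le\kappa/2800$,
$$\mathrm{sp}(q)\ge\frac\kappa3-\frac{128}3\big(\mathcal E+\xi\log A_{\max}\big)-2\mathcal E\ge\frac{7\kappa}{24}-45\mathcal E\ge\frac\kappa4 .$$

Suppose that $u$ is off. Then $\mathrm{sp}(h)\le2\|u\|_1+2\mathcal E\le2\xi^3$. By Lemma 1(3),
$$\mathrm{sp}(q)\le2\|\Gamma(h)\|_1+2\mathcal E\le\xi^4/3+\xi^4/2\le\xi^4.\qquad\square$$

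The zero-sum property enters in the first display of this proof. The signal returns through the transpose of the matrix that carried it out. It therefore cannot be lost in a kernel, even when $R_1(s)$ is not square.

### 6.2 Intersections and Unions

**Lemma 3 (AND).** *Let $q,q'\in\mathcal Q^1$ both be high at $s\in U$. Then some $q''\in\mathcal Q^1$ with $\|q''\|_\infty\le2$ is high at $s$, and low at every state of $U$ where $q$ or $q'$ is low.*

*Proof.* For each action $a$, the value $q(s,a)$ is at least $\kappa/8$ below the maximum of $q(s)$ or at least $\kappa/8$ above its minimum. The same holds for $q'$. So, after changing the signs of $q$ and $q'$ if necessary, there is a set $J$ of at least $|\mathcal A^1|/4$ actions on which both $q(s)$ and $q'(s)$ are at least $\kappa/8$ below their maxima.

By Lemma 1(1) and Markov's inequality, each of $\sigma_\xi(q(s)/2)$ and $\sigma_\xi(q'(s)/2)$ gives $J$ probability at most $16\xi\log A_{\max}/\kappa=1/64$. Consider the signal
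$$u=\tfrac14\Big[\sigma_\xi\big(\tfrac{q+q'}2\big)-\sigma_\xi\big(\tfrac q2\big)-\sigma_\xi\big(\tfrac{q'}2\big)+\sigma_\xi(0)\Big].$$
It is on at $s$, because
$$\|u(s)\|_1\ge2\sum_{a\in J}u(s,a)\ge\tfrac12\big(\tfrac14-\tfrac1{32}\big)>\tfrac1{16}.$$
If $q$ is low at $s'$, pair the first term with the third and the second with the fourth. Lemma 1(2) then gives $\|u(s')\|_1\le\xi^3/8$, so $u$ is off at $s'$. The case of $q'$ is symmetric. Now apply Lemma 2. $\square$

**Lemma 4 (OR).** *For $q,q'\in\mathcal Q^1$, some $q''\in\mathcal Q^1$ with $\|q''\|_\infty\le2$ is low at every state of $U$ where both are low, and high at every state of $U$ where one is high and the other is low.*

*Proof.* Let $x=(q+q')/2$ and $u=\frac12[\sigma_\xi(x)-\sigma_\xi(-x)]$. Where both functions are low, Lemma 1(2) gives $\|u\|_1\le\xi^3/2$. Where one is high and the other is low, $\mathrm{sp}(x)\ge\kappa/10$. At such a state, (1) and Lemma 1(1) give
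$$\|u\|_1\,\mathrm{sp}(x)\ge2\langle x,u\rangle\ge\mathrm{sp}(x)-2\xi\log A_{\max},$$
so $\|u\|_1\ge1-20/1024$. Now apply Lemma 2. $\square$

### 6.3 Proof of Theorem 1

Fix $s\in U$. For each $s'\in U\setminus\{s\}$, separation provides a signal $(\pi-\pi')/2$ that is on at $s$ and off at $s'$. Lemma 2 turns it into a function that is high at $s$ and low at $s'$. Combining these functions by Lemma 3 gives $q_{\{s\}}$, which is high at $s$ and low on the rest of $U$.

Set $q_\emptyset=0$. For disjoint $E$ and $E'$, Lemma 4 produces $q_{E\cup E'}$ from $q_E$ and $q_{E'}$. By induction, $q_E$ exists for every $E\subseteq U$.

If $E\ne E'$, then $\mathrm{sp}(q_E(s)-q_{E'}(s))\ge\kappa/4-\xi^4\ge\kappa/5$ at some state. Hence $\|q_E-q_{E'}\|_\infty\ge\kappa/10$. $\square$

**Remark 2.** Letting the classes grow with the depth of reasoning does not help. Take nested symmetric convex classes in which level $0$ separates $U$, and level $j+1$ approximates the payoffs against level $j$ to within $\xi^4/4$. Each use of Lemma 2 costs two levels. With the gates arranged in balanced trees, the conclusion holds at level $4\lceil\log_2|U|\rceil+2$.

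## 7. Conclusion

Wherever the players interact, independent Bellman completeness forces a symmetric convex class to be as complex as a table over the states it separates. Independent learning does not need this assumption. Realizability of the regularized equilibria is enough for last-iterate convergence.

Three questions remain open. First, Theorem 1 says nothing about nonconvex classes, such as networks of fixed width. Second, Algorithm 1 enumerates its class, so it is sample-efficient but not computationally efficient. Third, Theorem 3 concerns self-play under Assumption 1. It gives no best-response guarantee against other opponents and does not address exploration.

# Appendices

## A. Proofs for Linear Classes

### A.1 Proof of Corollary 1

We may take $\tau\le\xi$, since $\mathcal E$ does not depend on $\tau$. Suppose that $W_s\ne W_{s'}$ have the same dimension. Then some $\theta$ is orthogonal to $W_{s'}$ but not to $W_s$. The policies with parameters $\pm r\theta$ are both uniform at $s'$, and their distance at $s$ tends to $2$ as $r\to\infty$.

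For a fixed dimension, choose one $\kappa$-interactive state for each subspace that occurs. The resulting set $U$ is separated whenever $|U|\ge2$. Theorem 1 gives $2^{|U|}$ points at pairwise distance at least $\kappa/10$ in a ball of radius $2$ of a $d_1$-dimensional normed space. Comparing volumes,
$$|U|\le d_1\log_2(1+40/\kappa).\tag{3}$$
This also holds when $|U|\le1$. Summing over the fewer than $A_{\max}$ possible dimensions proves the claim. $\square$

### A.2 Proof of Theorem 2(1)

Write $R_1(s,a,b)=c(s)ab+\alpha_1(s)a+\alpha_2(s)b+\alpha_0(s)$. A state is $\kappa$-interactive exactly when $|c(s)|\ge\kappa/2$. For $j\in\{1,2\}$, let $\mathcal W^j$ be the space of functions $s\mapsto\frac12(q(s,1)-q(s,-1))$ with $q\in\mathcal Q^j$.

The softmax policy associated with $g\in\mathcal W^j$ has mean action $\tanh(g/\tau)$. Apply the definition of $\mathcal E$ to $rg$ and to $-rg$, take half the difference, and let $r\to\infty$. This shows that
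$$c\,\mathrm{sgn}(g)\ \text{ is within }\mathcal E\text{ of }\mathcal W^{-j}\qquad\text{for every }g\in\mathcal W^j.\tag{4}$$

Suppose that the lines are dependent. Choose one $\kappa$-interactive state on each line, and take a minimal dependent subset $F$. Then $|F|\ge3$. There are nonzero $\lambda_s$ such that $\sum_{s\in F}\lambda_sg(s)=0$ for all $g\in\mathcal W^i$, and the values of $g$ on any proper subset of $F$ can be prescribed freely.

Let $s_0\in F$ minimize $|\lambda_sc(s)|$. Choose $g\in\mathcal W^i$ with $\lambda_sg(s)=1$ on $F\setminus\{s_0\}$. Then $\lambda_{s_0}g(s_0)<0$.

Let $h\in\mathcal W^{-i}$ be the approximant of $c\,\mathrm{sgn}(g)$ from (4). Since $\mathcal E<\kappa/2$, it has the sign of $cg$ on $F$. Applying (4) to $h$ gives $g'\in\mathcal W^i$ that is within $\mathcal E$ of $|c|\,\mathrm{sgn}(g)$ on $F$. Because $\sum_F\lambda_sg'(s)=0$,
$$\mathcal E\|\lambda\|_1\ge\sum_{s\in F}\lambda_s|c(s)|\,\mathrm{sgn}\,g(s)=\sum_{s\in F}|\lambda_sc(s)|-2|\lambda_{s_0}c(s_0)|\ge\frac13\sum_{s\in F}|\lambda_sc(s)|\ge\frac\kappa6\|\lambda\|_1 .$$
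This contradicts $\mathcal E<\kappa/6$.

For sharpness, take three states with $R_1=ab$, so that $\kappa=2$. Let both classes consist of the functions $a\,g(s)$ with $\sum_sg(s)=0$. This gives three distinct lines in a plane. Up to order and sign, $g/\tau=(x,y,-x-y)$ with $x,y\ge0$, and
$$0\le\tanh x+\tanh y-\tanh(x+y)\le1.$$
Subtracting its mean therefore moves $\tanh(g/\tau)$ by at most $1/3$. Hence $\mathcal E\le1/3=\kappa/6$, and equality holds by the first part. $\square$

### A.3 Proof of Theorem 2(2)

Choose $d_i$ feature vectors $\phi^i(s_j,a_j)$ with the largest absolute determinant, that is, a barycentric spanner [19]. By Cramer's rule, $\|q\|_\infty\le\sum_j|q(s_j,a_j)|$ for every $q\in\mathcal Q^i$. The anchors are the states $s_j$.

Let $e=\phi^{-i}(s,b)-\phi^{-i}(s,b')$. The parameters $\theta$ whose set of maximizers over $P_s$ is the given edge form a nonempty relatively open subset of $e^\perp$. Pick one that is not orthogonal to any difference of features at a common state, except for differences parallel to $e$. At every state, $\theta$ is then maximized on a vertex or on an edge parallel to $e$.

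For small $r>0$, the parameters $\theta\pm re$ have unique greedy policies $\nu^\pm$, and these are limits of softmax policies. They choose $b$ and $b'$ at $s$. They agree at every state that has no edge parallel to $e$.

The function $g=R_i(\nu^+-\nu^-)$ is within $2\mathcal E$ of some $q\in\mathcal Q^i$. If no anchor has an edge parallel to $e$, then $g$ vanishes at the anchors. Hence $\|g\|_\infty\le2\mathcal E+2d_i\mathcal E$, contrary to the hypothesis. $\square$

## B. Proof of Theorem 3

### B.1 Regularized Matrix Games

For a matrix $X$, put $X_1=X$ and $X_2=-X^\top$, and let
$$\mathrm{gap}(X;\pi)=\sum_{i}\max_a(X_i\pi^{-i})_a.$$
For pairs of positive mixed actions, define
$$D(\pi,\pi')=\sum_{i}\sum_a\frac{(\pi^i_a-\pi'^i_a)^2}{\pi^i_a\pi'^i_a}\ \ge\ \sum_i\sum_a\frac{(\pi^i_a-\pi'^i_a)^2}{\pi^i_a}\ \ge\ \sum_i\|\pi^i-\pi'^i\|_1^2.\tag{5}$$
The last step is the Cauchy–Schwarz inequality. Division by a vector is entrywise.

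**Lemma 5.** *Let $X$ have entries in $[-V,V]$, and let $\pi_*$ be its regularized equilibrium. Then $\mathrm{gap}(X;\pi_*)\le2\tau A_{\max}$, and all entries of $\pi_*$ are at least $\tau/(3V)$. Moreover, for every positive $\pi$,*
$$\sum_i\big\langle X_i\pi^{-i}+\tau/\pi^i,\ \pi_*^i-\pi^i\big\rangle=\tau D(\pi,\pi_*).\tag{6}$$

*Proof.* The first-order conditions are $X_i\pi_*^{-i}+\tau/\pi_*^i=\lambda_i\mathbf 1$. Multiplying by $\pi_*^i$ gives $\lambda_i=\langle\pi_*^i,X_i\pi_*^{-i}\rangle+\tau|\mathcal A^i|$. Hence the gap is at most $\lambda_1+\lambda_2\le2\tau A_{\max}$. Also, $\tau/\pi^i_{*,a}\le2V+\tau A_{\max}\le3V$.

For (6), subtract $\lambda_i\mathbf 1$ from the first argument, which does not change the inner product. The terms $\langle X_i(\pi^{-i}-\pi_*^{-i}),\pi_*^i-\pi^i\rangle$ cancel when summed over $i$. The remaining terms sum to $\tau D(\pi,\pi_*)$. $\square$

### B.2 Analysis of the Inner Loop

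Let $v_t\in\mathcal V$ be the value to player 1 of playing $\pi_t,\dots,\pi_{t-H+1}$ for one step each.

**Lemma 6.** *Fix $t$, condition on the earlier outer iterations, and let $\pi_*=\pi_{v_{t-1}}$. With probability at least $1-\delta/T$, for both $i$ and all $K/2\le k\le K$,*
$$\mathbb E_{s\sim\mu}\|\pi^i_{t,k}(s)-\pi_*^i(s)\|_1^2\le32CB/K .$$

*Proof.* Let $f_*^i\in\Pi^i$ be within $\zeta$ of $\pi_*^i$. Write $\mathbb E_k$ for the expectation given the history up to and including $S_k$. Set
$$D_k=D(\pi_{t,k}(S_k),\pi_*(S_k)),\qquad Z_k^i=\beta Y_k^i\left(\frac{f_*^i(A_k^i|S_k)}{\pi^i_{t,k}(A_k^i|S_k)}-1\right).$$
We have $0\le Y_k^i\le5V$ and $\beta Y_k^i\le1/2$. Thus $\tilde w^i_k$ is a probability vector, $Z_k^i\ge-1/2$, and $\tilde w_k^i(f_*^i)=w_k^i(f_*^i)(1+Z_k^i)$.

*Step 1: a drift inequality.* Given $S_k$ and both first actions, $G_k^1=-G_k^2$ has mean equal to the corresponding entry of $X=X_{v_{t-1}}(S_k)$. With all policies evaluated at $S_k$,
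$$\mathbb E_kZ_k^i=\beta\big\langle X_i\pi_{t,k}^{-i}+V\mathbf 1+\tau/\pi^i_{t,k},\ f_*^i-\pi_{t,k}^i\big\rangle .$$
The first argument has entries in $[0,5V]$. By (1) and (6),
$$\mathbb E_k[Z_k^1+Z_k^2]\ge\beta\tau D_k-5\beta V\zeta .$$
By (5), the lower bound on the probabilities, and $\zeta\le2$,
$$\sum_i\mathbb E_k(Z_k^i)^2\le25\beta^2V^2\sum_{i,a}\frac{(f^i_{*,a}-\pi^i_{t,k,a})^2}{\pi^i_{t,k,a}}\le50\beta^2V^2\Big(D_k+\frac{6V\zeta^2}\tau\Big)\le\frac{\beta\tau D_k}4+3\beta V\zeta .$$
For $x\ge-1/2$ we have $(1+x)^{-1}\le1-x+2x^2$. Together with the AM–GM inequality, this gives
$$\mathbb E_k\big[(1+Z_k^1)^{-1/2}(1+Z_k^2)^{-1/2}\big]\le1-\tfrac12\sum_i\mathbb E_kZ_k^i+\sum_i\mathbb E_k(Z_k^i)^2\le e^{-\beta\tau D_k/4+6\beta V\zeta}.$$
Hence
$$M_k=\prod_{j<k}(1+Z_j^1)^{-1/2}(1+Z_j^2)^{-1/2}\,e^{\beta\tau D_j/4-6\beta V\zeta}$$
is a nonnegative supermartingale with $M_0=1$. By Ville's inequality, with probability at least $1-\delta/(3T)$ we have $M_k\le3T/\delta$ for all $k$. We work on this event.

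*Step 2: the policies $f_*^i$ are never discarded.* Suppose that $c_k^i(f_*^i)\le B$ for both $i$, which is true for $k=0$. Then the conditioning in step (e) has so far only increased their weights, so
$$1\ge\tilde w^i_k(f^i_*)\ge N^{-1}\prod_{j\le k}(1+Z_j^i).$$
Combining this with $M_{k+1}\le3T/\delta$ gives
$$\sum_{j\le k}D_j\le\frac{4\ell}{\beta\tau}+\frac{24KV\zeta}{\tau}=\frac B3.\tag{7}$$
By (5), $c^i_{k+1}(f_*^i)\le2B/3+2K\zeta^2\le B$. This closes the induction.

It follows that every $f$ in the support of $w_k^i$ has $c_k^i(f)\le B$. Define $g_f(s)=\frac14\|f(s)-\pi_*^i(s)\|_1^2\in[0,1]$. For these $f$, (5) and (7) give
$$\sum_{j<k}g_f(S_j)\le\tfrac14\big(2B+\tfrac{2B}3\big)=\tfrac{2B}3.$$

*Step 3: from visited states to $\mu$.* Fix any $f\in\Pi^i$. Given the history up to $S_j$, the next $H+1\ge z$ steps follow a fixed sequence of joint policies. Assumption 1(1) therefore gives $\mathbb E_jg_f(S_{j+1})\ge\mathbb E_\mu g_f/C$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process
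$$\exp\Big(\sum_{j=1}^{k}\Big[\frac{\mathbb E_\mu g_f}{2C}-g_f(S_j)\Big]\Big)$$
is a supermartingale. Apply Ville's inequality and a union bound over at most $2N$ policies. With probability at least $1-2\delta/(3T)$,
$$\frac{(k-1)\,\mathbb E_\mu g_f}{2C}\le\sum_{j<k}g_f(S_j)+\ell\qquad\text{for all }f\text{ and }k.$$
If $f$ is in the support of $w^i_k$, the right side is at most $2B/3+\ell\le B$. If also $k\ge K/2$, then $k-1\ge K/4$, so $\mathbb E_\mu g_f\le8CB/K$. The lemma follows by convexity. $\square$

### B.3 Analysis of the Outer Loop

Work on the event, of probability at least $1-\delta$, that Lemma 6 holds for every $t$. For $h:\mathcal S\to\mathbb R$, let $\|h\|_\circ$ be the supremum of $\mathbb E|h(S)|$ over all laws of $S$ that can be reached from $\rho_o$, in zero or more steps, by a sequence of joint policies. Define
$$(\bar Ph)(s)=\max_{a,b}\sum_{s'}p(s'|s,a,b)|h(s')|.$$
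Then
$$\|h\|_\circ\le(C\,\mathbb E_\mu h^2)^{1/2},\qquad\|\bar Ph\|_\circ\le\|h\|_\circ .\tag{8}$$
The first inequality follows from Assumption 1(2). The second holds because the maximizing actions form a deterministic joint policy.

For $k\ge K/2$, let $e_{t,k}(s)=\mathrm{gap}(X_{v_{t-1}}(s);\pi_{t,k}(s))$. The gap is $V$-Lipschitz in each mixed action with respect to $\|\cdot\|_1$. By Lemmas 5 and 6 and (8),
$$\|e_{t,k}\|_\circ\le\bar e:=2\tau A_{\max}+12VC\sqrt{B/K}.$$

Let $v_*$ be the minimax value function. By Shapley's equation, $v_*(s)$ is the value of the matrix game $X_{v_*}(s)$. We use three comparisons at each state:

- $v_t(s)$ is within $\gamma^H$ of $\pi_t^1(s)^\top X_{v_{t-1}}(s)\pi_t^2(s)$, which includes one more payoff;
- this quantity is within $e_{t,K}(s)$ of the value of $X_{v_{t-1}}(s)$;
- that value is within $\gamma\bar P(v_{t-1}-v_*)(s)$ of $v_*(s)$.

Hence $\|v_t-v_*\|_\circ\le\gamma\|v_{t-1}-v_*\|_\circ+\bar e+\gamma^H$. Iterating,
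$$\|v_t-v_*\|_\circ\le2V\gamma^t+V(\bar e+\gamma^H).\tag{9}$$

### B.4 Bounding the Nash Gap

Let $g(s)=\mathrm{gap}(X_{v_*}(s);\pi_{t,k}(s))$. Then $g\le e_{t,k}+2\gamma\bar P(v_{t-1}-v_*)$. For any policy $\hat\pi^1$, telescope along the trajectory $(s_j)$ of $(\hat\pi^1,\pi^2_{t,k})$ from $\rho_o$:
$$U^1(\hat\pi^1,\pi_{t,k}^2)-\mathbb E_{\rho_o}v_*=\sum_{j\ge0}\gamma^j\,\mathbb E\big[\hat\pi^1(s_j)^\top X_{v_*}(s_j)\pi^2_{t,k}(s_j)-v_*(s_j)\big]\le V\|g\|_\circ .$$
The same bound holds for player 2, with $-v_*$ in place of $v_*$. Adding the two bounds and using (8) and (9),
$$\mathrm{NG}(\pi_{t,k})\le2V\|g\|_\circ\le8V^2\big(\gamma^t+\gamma^H+\bar e\big).$$
Substituting $B$ gives the stated bound.

For the sample complexity, take $T$ and $H-z$ of order $V\log(2V/\epsilon)$, and take $K$ of order $C^2V^8\ell/(\tau\epsilon)^2$. The algorithm uses $TK(H+1)$ samples. $\square$

## C. Remaining Proofs

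### C.1 Proof of Proposition 1

Suppose that the learner uses $n$ samples. Let there be $10n^2$ states, drawn uniformly and independently in each round. Actions and realized payoffs take the values $\pm1$. For signs $c(s)\in\{\pm1\}$ and $x_*\in\{\pm8\epsilon\}$, set
$$R_1(s,a,b)=\tfrac14c(s)(a-x_*)b+\alpha a,\qquad\alpha=\frac{2\tau x_*}{1-x_*^2}.$$
Then $|\alpha|\le24\tau\epsilon\le1/16$. The first-order conditions show that the regularized equilibrium has mean actions $(x_*,0)$ at every state. So two policies for player 1 and one for player 2 satisfy Assumption 2 with $\zeta=0$.

Consider mean actions $(x,y)$ at a state. Let player 1 deviate to $x_*$, and let player 2 best respond to $x$. This shows that the gap at that state is at least
$$\tfrac14|x-x_*|-|\alpha||x-x_*|\ge\tfrac3{16}|x-x_*|.$$
In an $\epsilon$-Nash equilibrium, the average of $x$ over the states is therefore within $16\epsilon/3$ of $x_*$. It reveals the sign of $x_*$.

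Now draw the signs $c(s)$ independently and uniformly. Some state repeats with probability at most $1/20$. Until a repetition, the interaction coincides with one in which each payoff has conditional mean $\alpha a$. In that model, the relative entropy per round between the two values of $x_*$ is
$$\alpha\log\frac{1+\alpha}{1-\alpha}\le3\alpha^2.$$
By the chain rule and Pinsker's inequality, the two laws of the observations have total variation distance at most $\sqrt{3n\alpha^2/2}+1/10$. Success with probability $3/4$ requires this distance to be at least $1/2$. Hence $n\ge1/(10\alpha^2)=\Omega(\tau^{-2}\epsilon^{-2})$. $\square$

### C.2 Proof of Corollary 2

Every $X_v$ lies in the sup-norm ball of radius $V$ in the span of the coordinates of $\phi$. This ball contains an $r$-net of size at most $(1+2V/r)^d$. Let $\Pi^i$ consist of the regularized equilibrium policies of player $i$ for the points of the net. By Lemma 5, these policies satisfy the required lower bound on probabilities.

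Suppose that two matrices $X,X'$ differ entrywise by at most $r$, and let $\pi_*,\pi'$ be their regularized equilibria. Put $\Delta=\sum_i\|\pi_*^i-\pi'^i\|_1$. By (5), (6) and the first-order conditions for $\pi'$,
$$\tfrac\tau2\Delta^2\le\tau D(\pi',\pi_*)=\sum_i\big\langle(X_i-X_i')\pi'^{-i},\pi_*^i-\pi'^i\big\rangle\le r\Delta .$$
So $\Delta\le2r/\tau$, and $r=\zeta\tau/2$ suffices. If $\phi$ is unknown, take the union of these classes over $\Phi$. $\square$

### C.3 Proof of Corollary 3

Let $s\ne s'$, and pick $j$ with $s_j\ne s'_j$. Take $\omega_0=1/2$, $\omega_j=s_j/2$, and all other coordinates zero. Against the uniform policy $\sigma_\tau(0)$, the payoff vector of player 1 has span $1$ at $s$ and span $0$ at $s'$. Hence some $q\in\mathcal Q^1$ has $\mathrm{sp}(q(s))\ge1/2$ and $\mathrm{sp}(q(s'))\le\xi^4$.

The policies $\sigma_\xi(\pm q)$ differ by at least $2\tanh(1/(4\xi))>1/8$ at $s$. By Lemma 1(2), they differ by at most $\xi^3$ at $s'$. So the whole cube is separated, and Theorem 1 and (3) give the lower bounds.

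The games in (2) are linear Markov games with features $(1,ab,a,as_1,\dots,as_n)$. They satisfy Assumption 1 with $C=z=1$. Theorem 3 and Corollary 2 give the upper bound. $\square$
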